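\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Gaussian Elimination with Neither Pivoting\\ nor Randomization:\\
the Thresholds $2n$ and $3n$ for Fixed Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a real $n\times n$ linear system must be enlarged, by one fixed affine rule, so that {\em Gaussian elimination with no pivoting} (GENP) works for every nonsingular input matrix $A$ with $\|A\|\le 1$. For $n\ge2$, the least order that excludes division by 0 is exactly $2n$. The least order that also keeps normwise backward errors from being amplified without bound is exactly $3n$. Below order $3n-3$, every rule that excludes division by 0 squares the condition number on a family of inputs of norm 1, as the normal equations do. The lower bounds rest on a topological obstruction.

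An explicit rule of order $3n$ has growth factor 1 for a wide class of elimination orders, which can be chosen in advance from the nonzero pattern. With a diagonal shift of order $n^2u$, for a small unit roundoff $u$, floating point GENP never breaks down on it. It returns either a solution with backward error $O(n^2u)$ or a certificate that $A$ lies within $O(n^2u)$ of a singular matrix. For dense inputs the price is a constant factor in the number of operations. We also prove lower bounds for lists of rules and for randomized rules, and we show that over an algebraically closed field the exclusion of division by 0 already requires order $n(n+1)/2$.
\end{abstract}

\section{Introduction}

\subsection{Pivoting and its substitutes}

GENP performs a sequence of operations that is known in advance. This is valuable in parallel and sparse computations, but GENP can fail even on an orthogonal matrix. Pan and Zhao \cite{PZ17}, continuing \cite{PQY15}, studied three remedies: multipliers, additive pre-processing, and augmentation. They call pre-processing {\em universal} if it serves every input. Their universal methods are randomized, and they point out that every fixed multiplier has bad inputs. They mention one deterministic universal method, symmetrization, and set it aside because of the squared condition number and the failure over finite fields.

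Randomization has its own price. After multiplication by a Haar orthogonal matrix, the growth factor of GENP is $O(n^{3/2}\sqrt{\log n})$ with any fixed probability below 1, and no orthogonal multiplier chosen independently of the input lowers the exponent $3/2$ \cite{U26}.

We therefore ask the following questions. Can one fixed pre-processing, which does not inspect the scaled input, make GENP reliable for all inputs? How large must it be? Are the two defects of symmetrization avoidable?

\subsection{Contribution: the optimal orders of fixed pre-processing}

A {\em scheme of order $N$} replaces $A$ by an $N\times N$ matrix $K(A)$ whose entries are affine functions of the entries of $A$, so that $A^{-1}=PK(A)^{-1}Q$ for fixed matrices $P$ and $Q$. This covers all the methods named above and allows the entries of $A$ to be copied and mixed at will. The scheme is {\em safe} if GENP on $K(A)$ meets no zero pivot for any nonsingular $A$ with $\|A\|\le1$. For real matrices and $n\ge2$, Theorems \ref{thexact} and \ref{thlow} give the following picture.

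\begin{center}
\begin{tabular}{|c|p{8.2cm}|}
\hline
order & what a fixed scheme can achieve\\ \hline
$N<2n$ & No scheme is safe.\\ \hline
$2n\le N<3n$ & Safe schemes exist. Each of them, on some inputs with $\|A^{-1}\|\to\infty$, amplifies normwise backward errors by a factor of order at least $\|A^{-1}\|$.\\ \hline
$N=3n$ & There is a safe scheme with amplification $\sqrt2$ and growth factor 1.\\ \hline
\end{tabular}
\end{center}

If only inputs of norm exactly 1 are allowed, then our bound for the second threshold is $3n-3$. Below it, every safe scheme satisfies $\kappa(K(A))\ge c\,\kappa(A)^2$ on a family of such inputs with $\kappa(A)\to\infty$, for some $c>0$ (Corollary \ref{conorm}).

\subsection{Contribution: growth factor 1 with a static elimination order}

The scheme of order $3n$ is the linear system
\begin{equation}\label{eqK}
K(A)\begin{pmatrix}{\bf y}\\{\bf x}\\{\bf z}\end{pmatrix}
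=\begin{pmatrix}{\bf b}\\{\bf 0}\\{\bf 0}\end{pmatrix},\qquad
K(A)=\begin{pmatrix}I&A&I\\-A^T&O&O\\I&O&I\end{pmatrix}.
\end{equation}
Its unknowns can be eliminated in any order in which $y_i$ precedes $x_j$ and $x_j$ precedes $z_i$ whenever $a_{ij}\ne0$. For nonsingular $A$ with $\|A\|\le1$, no entry of any Schur complement then exceeds 1 in magnitude. This freedom lets us keep banded matrices banded. If $A$ has a bounded number of nonzeros per column, it lets us match, up to a constant factor, the cost of sparse Cholesky factorization of $A^TA$.

Theorem \ref{thfl} and Corollary \ref{cofl} cover rounding errors. They require a diagonal shift of order $n^2u$, but no bound on the condition number. They also apply to saddle point systems with positive semidefinite diagonal blocks.

For a dense matrix, GENP on (\ref{eqK}) uses about $\frac{22}{3}n^3$ flops, and symmetry up to signs can save half of them. This is more than Householder QR factorization needs, so we make no claim of superior speed.

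\subsection{Contribution: lists, randomization, and symbolic computations}

For $1\le h<n$, any $n-h$ schemes of order at most $n+h$ fail together on some orthogonal matrix. A suitably normalized randomized scheme needs $\Omega(n)$ extra rows in order to keep the inverses of its leading blocks bounded independently of $n$ on orthogonal inputs. Over an algebraically closed field, every safe scheme has order at least $n(n+1)/2$. Thus the first defect of symmetrization can be removed at linear size, whereas no scheme of linear size works over all finite fields of a given characteristic.

\subsection{Related work}

If we eliminate ${\bf y}$ from (\ref{eqK}), we obtain, up to signs, the matrix
$\big(\begin{smallmatrix}A^TA&A^T\\A&O\end{smallmatrix}\big)$.
Chandrasekaran and Sayed \cite{CS98} used this embedding, with small diagonal shifts, in their fast backward stable solver for Toeplitz and related systems. The dense case of our algorithm is thus their idea written as one affine system, and we do not claim that idea. The same block matrix arises in the augmented Lagrangian method \cite{GG03}, and shifts at the rounding level appear in shifted Cholesky QR \cite{FKNYY20}. Modifying pivots and undoing the change later goes back to Stewart \cite{S74}.

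The scaled augmented system of order $2n$ avoids the squared condition number, but its scaling depends on the least singular value of $A$ and its stable factorization relies on pivoting \cite{B92}. The quasi-definite matrix $\big(\begin{smallmatrix}sI&A\\A^T&-sI\end{smallmatrix}\big)$ can be factored in any order \cite{V95}, \cite{GSS96}. Its Schur complements can have norm of order $1/s$, however, and so the standard normwise backward error bound is of order $s+u/s\ge\sqrt u$.

Our Lemma \ref{leschur} extends an estimate of Golub and Van Loan \cite{GV79} for nonsymmetric positive definite matrices by allowing a triangular term. Lower bounds on branching by means of cup products are due to Smale \cite{S87}. To our knowledge, the lower bounds of Sections \ref{slow} and \ref{smore} and the analysis for general static elimination orders are new.

\subsection{Organization of the paper}

Section \ref{sdef} contains definitions and three known theorems. Sections \ref{sexact} and \ref{sfl} treat scheme (\ref{eqK}) in exact and in floating point arithmetic. Section \ref{slow} proves that the orders $2n$ and $3n$ cannot be lowered. Section \ref{smore} treats lists, randomized schemes, and other fields. Section \ref{sconc} states what remains open.

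\section{Basic definitions and preliminary results}\label{sdef}

\subsection{Matrices and elimination}

All matrices are real except in Section \ref{sfield}.

\begin{enumerate}
\item $\|M\|$ is the spectral norm, $\sigma_{\min}(M)$ is the least singular value, and $\kappa(M)=\|M\|\,\|M^{-1}\|$. The matrix of the absolute values of the entries of $M$ is $|M|$.
\item $M_{k,k}$ is the $k\times k$ leading block of an $N\times N$ matrix $M$. The matrix is {\em strongly nonsingular} if all these blocks are nonsingular, that is, if GENP meets no zero pivot.
\item If $M_{k,k}$ is nonsingular, then $S_k(M)$ denotes its Schur complement in $M$, and $S_0(M)=M$. For every $\xi\in\mathbb R^{N-k}$ there is a unique vector ${\bf f}$, with last $N-k$ coordinates $\xi$, such that the first $k$ coordinates of $M{\bf f}$ vanish. For this vector,
\begin{equation}\label{eqext}
M{\bf f}=\begin{pmatrix}{\bf 0}\\S_k(M)\xi\end{pmatrix}.
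\end{equation}
\item Let $M=LU$ be the factorization computed by GENP, with columns ${\bf l}_k$ of $L$ and rows ${\bf u}_k^T$ of $U$. Then ${\bf l}_k{\bf u}_k^T$ is the difference of $S_{k-1}(M)$ and $S_k(M)$, both padded with zeros. Hence
\begin{equation}\label{eqlu}
\|{\bf l}_k\|\,\|{\bf u}_k\|\le\|S_{k-1}(M)\|+\|S_k(M)\|.
\end{equation}
\item The {\em growth factor} is Wilkinson's: the largest magnitude of an entry of the matrices $S_k(M)$, divided by that of $M$. As for positive definite matrices, we do not need small entries in $L$, since (\ref{eqlu}) controls $|L|\,|U|$.
\end{enumerate}

\subsection{Schemes and their amplification factors}

\begin{definition}
A {\em scheme} of order $N$ is a triple $(K,P,Q)$, where $K:\mathbb R^{n\times n}\to\mathbb R^{N\times N}$ is an affine map and $P$ and $Q$ are fixed matrices such that $A^{-1}=PK(A)^{-1}Q$ whenever $A$ and $K(A)$ are nonsingular. It is {\em safe} if $K(A)$ is strongly nonsingular for every nonsingular $A$ with $\|A\|\le1$. Its {\em amplification factor} at $A$ is
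$$\alpha(A)=\|APK(A)^{-1}\|\;\|K(A)^{-1}QA\|.$$
\end{definition}

The derivative of the recovery map $K\mapsto(PK^{-1}Q)^{-1}$ sends $E$ to $(APK^{-1})E(K^{-1}QA)$ and has norm $\alpha(A)$. Thus, to first order, a backward error of norm $\epsilon$ in $K(A)$ amounts to a backward error of norm at most $\alpha(A)\epsilon$ in $A$, and this bound is attained.

Multipliers give the schemes $K(A)=FAH$. Additive pre-processing followed by the Sherman--Morrison--Woodbury formula is block elimination on $\big(\begin{smallmatrix}A-UV^T&U\\-V^T&I\end{smallmatrix}\big)$, and the augmentation of \cite[Section 8]{PZ17} adds one more constant border. Symmetrization is the scheme
\begin{equation}\label{eqsym}
K(A)=\begin{pmatrix}I&A\\-A^T&O\end{pmatrix},\qquad P=(O~|~I),\qquad Q=(I~|~O)^T.
\end{equation}
It has order $2n$ and is safe, because the Schur complement of $I$ is $A^TA$.

\subsection{Three known theorems}

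\begin{theorem}\label{thfla} {\rm (\cite{F62}.)}
A linear space of singular real $n\times n$ matrices has codimension at least $n$.
\end{theorem}

\begin{theorem}\label{thger} {\rm (\cite{G58}.)}
A linear space of nilpotent $n\times n$ matrices over an infinite field has dimension at most $n(n-1)/2$.
\end{theorem}

\begin{theorem}\label{thconc} {\rm (Cf. \cite[Chapter 5]{M19}.)}
There is an absolute constant $c_0>0$ with the following property. Let $n\ge3$, let $A$ be Haar distributed on $SO(n)$, and let $\phi$ be 1-Lipschitz in the Frobenius norm. Then
${\rm Probability}\{\phi(A)\le\mathbb E\phi(A)-t\}\le\exp(-c_0nt^2)$ for all $t\ge0$.
\end{theorem}

\section{A Fixed Augmentation with Growth Factor 1}\label{sexact}

\subsection{A bound on Schur complements}

\begin{lemma}\label{leschur}
Let $T$ be upper triangular, let $\theta>0$, and suppose that
$$\|(M-T){\bf f}\|^2\le\theta\,{\bf f}^TM{\bf f}\quad\text{for all }{\bf f}.$$
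Then $\|S_k(M)\|\le\theta+2\|T\|$ whenever $M_{k,k}$ is nonsingular.
\end{lemma}

\begin{proof}
Fix a unit vector $\xi$, take ${\bf f}$ from (\ref{eqext}), and write $\rho=\|S_k(M)\xi\|$. Then ${\bf f}^TM{\bf f}=\xi^TS_k(M)\xi\le\rho$. Since $T$ is upper triangular, the last $N-k$ coordinates of $T{\bf f}$ depend only on $\xi$ and have norm at most $\|T\|$. Therefore
$\rho\le\|T\|+\sqrt{\theta\rho}\le\|T\|+(\theta+\rho)/2$.
\end{proof}

We apply the lemma to a slight generalization of (\ref{eqK}). Let $A$ be an $m\times n$ matrix and let $G_1$ and $G_2$ be symmetric positive semidefinite, all three of norm at most 1. Write $N=2m+n$ and
\begin{equation}\label{eqKG}
K=\begin{pmatrix}G_1+I_m&A&I_m\\-A^T&G_2&O\\I_m&O&I_m\end{pmatrix}.
\end{equation}
Label its rows and columns by the coordinates of ${\bf f}=({\bf y},{\bf x},{\bf z})$.

\begin{definition}
An order of these coordinates is {\em admissible} if $y_i$ precedes $x_j$ and $x_j$ precedes $z_i$ whenever $a_{ij}\neq0$.
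\end{definition}

We always apply the same order to the rows and to the columns. The order ${\bf y},{\bf x},{\bf z}$ is admissible for every $A$.

\begin{lemma}\label{lepert}
Arrange the matrix $K$ of (\ref{eqKG}) in an admissible order.

(i) If $G_1$ and $G_2$ vanish and $K_{k,k}$ is nonsingular, then $\|S_k(K)\|\le5$.

(ii) If $M=K+sI+E$ and $\|E\|<s\le1/2$, then all pivots of GENP on $M$ are positive, and $\|S_k(M)\|\le7$ for all $k$.
\end{lemma}

\begin{proof}
Write ${\bf r}={\bf y}+{\bf z}$, $G=\diag(G_1,G_2,O)$, and
$$T{\bf f}=(A{\bf x},\,A^T{\bf z},\,{\bf 0}),\qquad W{\bf r}=({\bf r},\,-A^T{\bf r},\,{\bf r}).$$
Then $\|T\|\le1$, $\|W\|^2\le3$, and
\begin{equation}\label{eqenergy}
K{\bf f}=T{\bf f}+W{\bf r}+G{\bf f},\qquad {\bf f}^TK{\bf f}=\|{\bf r}\|^2+{\bf f}^TG{\bf f}.
\end{equation}
The entries of $T$ in positions $(y_i,x_j)$ and $(x_j,z_i)$ equal $a_{ij}$, and all others vanish. Hence $T$ is upper triangular in an admissible order. Lemma \ref{leschur} with $\theta=3$ gives claim (i).

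For claim (ii), write $\Delta=sI+E$. The symmetric part of $M$ is positive definite, and so all pivots are positive. We have $\|G{\bf f}\|^2\le{\bf f}^TG{\bf f}$ and
$$\|\Delta{\bf f}\|^2\le2s^2\|{\bf f}\|^2+2s\,{\bf f}^TE{\bf f}=2s\,{\bf f}^T\Delta{\bf f}.$$
By the triangle and Cauchy--Schwarz inequalities,
$$\|W{\bf r}+G{\bf f}+\Delta{\bf f}\|^2\le(3+1+2s)\big(\|{\bf r}\|^2+{\bf f}^TG{\bf f}+{\bf f}^T\Delta{\bf f}\big)\le5\,{\bf f}^TM{\bf f}.$$
Apply Lemma \ref{leschur} with $\theta=5$.
\end{proof}

\subsection{The scheme of order $3n$ in exact arithmetic}

\begin{theorem}\label{thexact}
Let $A$ be a nonsingular $n\times n$ matrix with $\|A\|\le1$, and let $K=K(A)$ be the matrix of (\ref{eqK}). Then

(i) $A^{-1}=PK^{-1}Q$ for $P=(O~|~I~|~O)$ and $Q=(I~|~O~|~O)^T$; furthermore $\alpha(A)=\sqrt2$, $\|K\|\le3$, and $\|K^{-1}\|\le(1+\sqrt2)\|A^{-1}\|$.

\noindent In every admissible order,

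(ii) $K$ is strongly nonsingular, and $\|K_{k,k}^{-1}\|\le32\|A^{-1}\|^2$ for all $k$;

(iii) the growth factor of GENP on $K$ equals 1.
\end{theorem}

\begin{proof}
Direct multiplication shows that
$$K^{-1}=\begin{pmatrix}O&-A^{-T}&O\\A^{-1}&O&-A^{-1}\\O&A^{-T}&I\end{pmatrix}.$$
Hence $APK^{-1}=(I~|~O~|-I)$, $K^{-1}QA=(O~|~I~|~O)^T$, and $\|K^{-1}\|\le\sqrt2\|A^{-1}\|+1$. The symmetric and skew-symmetric parts of $K$ have norms 2 and $\|A\|$. This proves claim (i).

Now fix an admissible order and call its first $k$ coordinates {\em eliminated}. Since $A$ has no zero row, $y_i$ precedes $z_i$ for every $i$. Split the row indices $i$ into three classes, according to whether neither of $y_i,z_i$ is eliminated, only $y_i$ is, or both are. Split ${\bf y}$ and ${\bf z}$ into the corresponding parts ${\bf y}_1,{\bf y}_2,{\bf y}_3$ and ${\bf z}_1,{\bf z}_2,{\bf z}_3$. Split ${\bf x}$ into its eliminated part ${\bf x}_0$ and the rest ${\bf x}'$. By admissibility, $A$ takes the block form
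\begin{equation}\label{eqblocks}
A{\bf x}=\begin{pmatrix}O&A_1\\A_2&B\\A_3&O\end{pmatrix}\begin{pmatrix}{\bf x}_0\\{\bf x}'\end{pmatrix}.
\end{equation}
The eliminated coordinates of $K{\bf f}$ vanish if and only if
\begin{equation}\label{eqelim}
\begin{gathered}
{\bf y}_3+{\bf z}_3={\bf 0},\qquad A_3{\bf x}_0={\bf 0},\\
{\bf y}_2+{\bf z}_2+A_2{\bf x}_0+B{\bf x}'={\bf 0},\qquad A_2^T{\bf y}_2+A_3^T{\bf y}_3={\bf 0}.
\end{gathered}
\end{equation}
Let $\mathcal V$ be the image of the null space of $A_3$ under $A_2$, and let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$. Equations (\ref{eqelim}) give ${\bf y}_2\perp\mathcal V$ and ${\bf y}_2+{\bf z}_2+B{\bf x}'\in\mathcal V$. Hence
\begin{equation}\label{eqy2}
{\bf y}_2=-\Pi({\bf z}_2+B{\bf x}').
\end{equation}

Suppose that the remaining coordinates $\xi=({\bf y}_1,{\bf z}_1,{\bf x}',{\bf z}_2)$ vanish. Then ${\bf y}_2={\bf 0}$, and (\ref{eqblocks}) and (\ref{eqelim}) give $A{\bf x}={\bf 0}$ and $A^T{\bf y}={\bf 0}$. Thus ${\bf f}={\bf 0}$, and so $K_{k,k}$ is nonsingular. Its inverse is the Schur complement of the trailing block $S_k(K)^{-1}$ in $K^{-1}$. Consequently
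\begin{equation}\label{eqlead}
\|K_{k,k}^{-1}\|\le\|K^{-1}\|+\|K^{-1}\|^2\,\|S_k(K)\|.
\end{equation}
Claim (ii) follows from claim (i), Lemma \ref{lepert}, and $\|A^{-1}\|\ge1$.

Finally substitute (\ref{eqy2}) into the remaining coordinates of $K{\bf f}$. By (\ref{eqext}), in the coordinates $({\bf y}_1,{\bf z}_1,{\bf x}',{\bf z}_2)$,
$$S_k(K)=\begin{pmatrix}I&I&A_1&O\\I&I&O&O\\-A_1^T&O&B^T\Pi B&B^T\Pi\\O&O&-\Pi B&I-\Pi\end{pmatrix}.$$
Every block has norm at most 1, and the largest entry of $K$ is 1. This proves claim (iii).
\end{proof}

\subsection{Banded and sparse inputs}

\begin{corollary}
Let $A$ be nonsingular, and let GENP skip structural zeros.

(i) If $a_{ij}=0$ for $|i-j|>b\ge1$, then in some admissible order $K(A)$ has half-bandwidth at most $6b+2$, and GENP uses $O(nb^2)$ flops.

(ii) Let $A$ have at most $d$ nonzeros per column, and fix any order of its columns. Then in some admissible order GENP on $K(A)$ uses $O(d^2)$ times the storage and $O(d^3)$ times the flops of Cholesky factorization for the nonzero pattern of $|A|^T|A|$.

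\noindent These orders do not depend on the values of the nonzero entries.
\end{corollary}

\begin{proof}
For claim (i), list the triples $(y_{j+b},x_j,z_{j-b})$ for increasing integers $j$, omitting subscripts outside $1,\dots,n$.

For claim (ii), form one group for each column $j$. It lists first the $y_i$ such that row $i$ has its first nonzero in column $j$, then $x_j$, and then the $z_i$ such that row $i$ has its last nonzero in column $j$. The concatenation of the groups is admissible, and each group has at most $2d+1$ members. The matrix $K(A)$ couples groups $j$ and $l$ only if columns $j$ and $l$ of $A$ have nonzeros in a common row. Its block pattern is thus contained in the pattern of $|A|^T|A|$.
\end{proof}

\section{GENP on the Augmented Matrix in Floating Point Arithmetic}\label{sfl}

We use the standard model of \cite{H02}, with unit roundoff $u$ and with no overflow or underflow, and write $\gamma_k=ku/(1-ku)$. The input data and the shift $s$ are floating point numbers. Sums may be evaluated in any order.

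\begin{theorem}\label{thfl}
Arrange the $N\times N$ matrix $K$ of (\ref{eqKG}) in an admissible order, and let $24N^2u\le s\le1/32$. We do not assume that $K$ is nonsingular.

(i) Floating point GENP on $K+sI$ runs to completion with positive pivots. The computed factors satisfy
$$LU=K+sI+E,\qquad\|E\|<s,\qquad\big\|\,|L|\,|U|\,\big\|\le14N.$$

(ii) Let $({\bf y},{\bf x},{\bf z})$ be computed from these factors by substitution, for the right-hand side $({\bf b},{\bf c},{\bf 0})$. Then
$$\left\|\begin{pmatrix}G_1&A\\-A^T&G_2\end{pmatrix}\begin{pmatrix}{\bf y}\\{\bf x}\end{pmatrix}-\begin{pmatrix}{\bf b}\\{\bf c}\end{pmatrix}\right\|\le10s\left\|\begin{pmatrix}{\bf y}\\{\bf x}\end{pmatrix}\right\|.$$
\end{theorem}

\begin{proof}
Write $M=K+sI=(m_{ij})$. Once $u_{ij}$ (for $i\le j$) or $l_{ij}$ (for $i>j$) has been computed, define $e_{ij}$ by
$$\sum_{q\le\min(i,j)}l_{iq}u_{qj}=m_{ij}+e_{ij},\qquad l_{ii}=1.$$
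Until then set $e_{ij}=0$. Each term of the formula for a computed entry passes through at most $N+1$ roundings, including those in forming $m_{ii}$ and in dividing by a pivot. Hence
\begin{equation}\label{eqerr}
|e_{ij}|\le\gamma_{N+1}\Big(|m_{ij}|+\sum_{q<\min(i,j)}|l_{iq}|\,|u_{qj}|\Big).
\end{equation}

We prove by induction on $k$ that $u_{kk}>0$ and $\|{\bf l}_k\|\,\|{\bf u}_k\|\le14$. Assume this for the earlier steps. Since $\|M\|\le7$, we have $\|\,|M|\,\|\le7\sqrt N$. At any moment of step $k$, bound (\ref{eqerr}) therefore gives
$$\|E\|\le\gamma_{N+1}\big(7\sqrt N+14(N-1)\big)\le15N\gamma_{N+1}<24N^2u\le s,$$
where we used $N\ge3$. The computed $u_{kk}$ is the exact $k$th pivot of $M+E$, and so it is positive by Lemma \ref{lepert}. Thus step $k$ can be completed. After that, ${\bf l}_k$ and ${\bf u}_k^T$ are the exact $k$th column and row of the factors of $M+E$, for the updated $E$. Lemma \ref{lepert} and (\ref{eqlu}) give $\|{\bf l}_k\|\,\|{\bf u}_k\|\le14$. This completes the induction and proves claim (i).

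By \cite[Theorem 8.5]{H02}, the two substitutions are exact for factors perturbed by at most $\gamma_N|L|$ and $\gamma_N|U|$, entrywise. This changes $LU$ by at most $14N(2\gamma_N+\gamma_N^2)\le2s$ in norm. Hence the computed vector ${\bf f}=({\bf y},{\bf x},{\bf z})$ satisfies
$$K{\bf f}=({\bf b},{\bf c},{\bf 0})+{\bf e},\qquad{\bf e}=({\bf e}_1,{\bf e}_2,{\bf e}_3),\qquad\|{\bf e}\|\le4s\|{\bf f}\|.$$
The third block row reads ${\bf z}=-{\bf y}+{\bf e}_3$. Thus $\|{\bf f}\|\le\sqrt2\|({\bf y},{\bf x})\|+\|{\bf f}\|/8$. The residual in claim (ii) equals $({\bf e}_1-{\bf e}_3,{\bf e}_2)$, and its norm is at most
$\sqrt2\|{\bf e}\|\le\frac{64}{7}s\|({\bf y},{\bf x})\|$.
\end{proof}

\begin{corollary}\label{cofl}
Let $A$ be any $n\times n$ matrix with $\|A\|\le1$, and let $216n^2u\le s\le1/32$. Add $sI$ to the matrix of (\ref{eqK}) and solve the system by floating point GENP in an admissible order. The computed vectors satisfy the following.

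(i) If $\|{\bf y}\|\le\|{\bf x}\|$, then $(A+\Delta A){\bf x}={\bf b}$ for some $\Delta A$ with $\|\Delta A\|\le15s$.

(ii) If $\|{\bf y}\|>\|{\bf x}\|$, then $\|A^T{\bf y}\|\le15s\|{\bf y}\|$, and so $\sigma_{\min}(A)\le15s$.

\noindent In particular, case (i) occurs whenever $\sigma_{\min}(A)>15s$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thfl} with $G_1=G_2=O$ and ${\bf c}={\bf 0}$. Both $\|A{\bf x}-{\bf b}\|$ and $\|A^T{\bf y}\|$ are at most $10\sqrt2\,s\max\{\|{\bf x}\|,\|{\bf y}\|\}$. In case (i), take $\Delta A=({\bf b}-A{\bf x}){\bf x}^T/\|{\bf x}\|^2$ if ${\bf x}\neq{\bf 0}$; otherwise ${\bf b}={\bf 0}$.
\end{proof}

\begin{remark}
The bound $15s$ is a relative one if $\|A\|$ is of order 1. Scaling by the Frobenius norm ensures $\|A\|\le1$ and loses at most a factor of $\sqrt n$ in the relative bound.
\end{remark}

\section{The Orders $2n$ and $3n$ Cannot Be Lowered}\label{slow}

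\subsection{Statement of the lower bounds}

\begin{theorem}\label{thlow}
Let $n\ge2$, let $(K,P,Q)$ be a safe scheme of order $N$, and fix a nonsingular $n\times n$ matrix $B$. Then

(i) $N\ge2n$.

\noindent Moreover there is $c>0$, depending on the scheme and on $B$, such that for all small $t>0$,

(ii) if $N<3n$, then $\alpha(tB)\ge c/t$ and $\kappa(K(tB))\ge c/t^2$;

(iii) whatever $N$ is, some leading block of $K(tB)$ has condition number at least $c/t^2$.
\end{theorem}

These bounds are not an effect of poor scaling, as the following consequence shows.

\begin{corollary}\label{conorm}
Let $n\ge3$, and let a scheme of order $N$ produce a strongly nonsingular matrix for every nonsingular input of norm 1. Fix orthogonal matrices $U$ and $V$ and write $A_t=U\diag(1,t,\dots,t)V^T$. Then there is $c>0$ such that, for all small $t>0$, some leading block of $K(A_t)$ has condition number at least $c\,\kappa(A_t)^2$. If $N<3n-3$, then also
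$$\alpha(A_t)\ge c\,\kappa(A_t),\qquad\kappa(K(A_t))\ge c\,\kappa(A_t)^2.$$
\end{corollary}

\begin{proof}
Let $J$ consist of the last $n-1$ columns of $I_n$. For an $(n-1)\times(n-1)$ matrix $B$, write $A=U\diag(1,B)V^T$. The map $B\mapsto K(A)$ and the matrices $J^TV^TP$ and $QUJ$ form a safe scheme of order $N$. Its amplification factor is at most $\alpha(A)$, because $BJ^TV^T=J^TU^TA$ and $UJB=AVJ$. Apply Theorem \ref{thlow} to it along $tI_{n-1}$ and note that $\kappa(A_t)=1/t$.
\end{proof}

In the rest of this section we prove Theorem \ref{thlow}. We count $n$ dimensions for the input, $n$ for the rank of the constant term $K(0)$, and $n$ more that are forced by topology.

\subsection{The rank of the constant term}

\begin{lemma}\label{lerank}
For a safe scheme and $n\ge2$, we have $\rank K(0)\ge n$, and claim (iii) of Theorem \ref{thlow} holds.
\end{lemma}

\begin{proof}
The matrix $K(0)$ is singular, because $PK(tI)^{-1}Q=I/t$. Let $k$ be the least integer such that $K(0)_{k,k}$ is singular. This block has rank $k-1$, and so its adjugate is ${\bf v}{\bf w}^T$ for nonzero right and left null vectors ${\bf v}$ and ${\bf w}$. Write $K(A)_{k,k}=K(0)_{k,k}+\Lambda(A)$ with $\Lambda$ linear. Then
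\begin{equation}\label{eqdet}
\det K(A)_{k,k}=\ell(A)+O(\|A\|^2),\qquad\ell(A)={\bf w}^T\Lambda(A){\bf v}.
\end{equation}

We claim that $\ell$ vanishes identically. Otherwise $\ell(A)={\rm trace}(Z^TA)$ for a nonzero matrix $Z$, with SVD $Z=U\Sigma V^T$. Let
$$A_\pm=U\diag(\pm1,\,\eta_\pm\epsilon,\,\epsilon,\dots,\epsilon)V^T,$$
where the signs $\eta_\pm$ make both determinants positive. For a small $\epsilon>0$ we have $\ell(A_+)>0>\ell(A_-)$. Join $A_+$ to $A_-$ by a path of nonsingular matrices, and multiply the path by a small $t>0$. It then lies in the unit ball, and determinant (\ref{eqdet}) has opposite signs at its ends. The determinant thus vanishes on the path, contrary to safety.

It follows that $\Lambda(A){\bf v}$ always lies in ${\bf w}^\perp$. Hence the linear space $\{A:\Lambda(A){\bf v}={\bf 0}\}$ has codimension at most $k-1$. On this space $K(A)_{k,k}{\bf v}={\bf 0}$, and so, by safety and scaling, it consists of singular matrices. Theorem \ref{thfla} gives $\rank K(0)\ge k-1\ge n$.

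Finally, $\det K(tB)_{k,k}=O(t^2)$, while $\det K(tB)_{k-1,k-1}$ has a nonzero limit. Thus the last diagonal entry of $K(tB)_{k,k}^{-1}$ has magnitude at least $c/t^2$. Since $K(0)_{k,k}\ne O$, claim (iii) follows.
\end{proof}

\subsection{The complementary block}

Consider any scheme for which $A$ and $K(A)$ are both nonsingular for some $A$. Then $P$ and $Q$ have rank $n$. Choose constant nonsingular matrices $F$ and $H$ such that $FQ=(O~|~I_n)^T$ and $PH=(O~|~I_n)$. Let $C(A)$ be the leading block of order $N-n$ of $FK(A)H$. We call it the {\em complementary block}. It is an affine function of $A$.

Suppose that $A$ and $K(A)$ are nonsingular. Then the trailing block of $(FK(A)H)^{-1}$ is $A^{-1}$. Hence $C(A)$ is nonsingular, by Jacobi's identity for complementary minors, and its Schur complement is $A$. Thus
\begin{equation}\label{eqfact}
FK(A)H=\begin{pmatrix}I&O\\X&I\end{pmatrix}\begin{pmatrix}C(A)&O\\O&A\end{pmatrix}\begin{pmatrix}I&Y\\O&I\end{pmatrix},
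\end{equation}
where $X$ and $Y$ are rational functions of $A$ with denominator $\det C(A)$. By inverting (\ref{eqfact}) we obtain
\begin{equation}\label{eqXY}
APK(A)^{-1}=(-X~|~I)F,\qquad K(A)^{-1}QA=H\begin{pmatrix}-Y\\I\end{pmatrix}.
\end{equation}

For symmetrization (\ref{eqsym}) one can take $C(A)=-A^T$, which has nullity $n$ at $A=0$. Next we show that every safe scheme must contain a block that is at least as degenerate.

\subsection{The topological obstruction}

We use basic properties of Stiefel--Whitney classes \cite{MS74}. All cohomology has coefficients in $\mathbb Z/2$.

Let $\mathcal X$ be a manifold and let $g:\mathcal X\to GL_m(\mathbb R)$ be continuous. Glue the two ends of $\mathcal X\times[0,1]\times\mathbb R^m$ by means of $g$. This gives a vector bundle of rank $m$ over $\mathcal X\times S^1$, which is trivial over $\mathcal X\times\{{\rm point}\}$. Let $\tau$ generate $H^1(S^1)$, so that $\tau^2=0$. The total Stiefel--Whitney class of the bundle then has the form
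$$1+\tau\sum_{j\ge0}\omega_j(g),\qquad\omega_j(g)\in H^j(\mathcal X).$$
The classes $\omega_j(g)$ depend only on the homotopy class of $g$ and commute with pull-backs.

\begin{lemma}\label{leclass}
For $j\ge1$ the following hold.

(i) $\omega_j(g)=0$ if $j\ge m$.

(ii) $\omega_j(\diag(g,g'))=\omega_j(g)+\omega_j(g')$. If $g$ and $g'$ have the same size, then this sum also equals $\omega_j(gg')$.

(iii) $\omega_j(g)=0$ if $g$ is constant or if all its values are strongly nonsingular.

(iv) For the Householder reflections $R({\bf v})=I-2{\bf v}{\bf v}^T$, $\|{\bf v}\|=1$, viewed as a map on $\mathbb{RP}^{n-1}$, we have $\omega_j(R)=a^j$. Here $H^*(\mathbb{RP}^{n-1})=(\mathbb Z/2)[a]/(a^n)$.
\end{lemma}

\begin{proof}
Claim (i) holds because $\tau\omega_j(g)$ has degree $j+1$, which exceeds the rank of the bundle.

The first part of claim (ii) is the Whitney product formula combined with $\tau^2=0$. Conjugation by a path of block rotations deforms $\diag(g',I)$ into $\diag(I,g')$. Hence $\diag(gg',I)$ is homotopic to $\diag(g,g')$, which gives the second part.

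For a constant map the bundle is pulled back from $S^1$, and so it has no classes of degree above 1. A strongly nonsingular family has continuous LU factors. Shrink their off-diagonal entries to 0 and deform their diagonal entries to their signs. This is a homotopy to a locally constant map, and claim (iii) follows.

For claim (iv), let $\lambda$ be the tautological line bundle on $\mathbb{RP}^{n-1}$ and let $\mu$ be the M\"obius bundle on $S^1$. The reflection acts as $-1$ on $\lambda$ and as $1$ on $\lambda^\perp$. The glued bundle is therefore $(\lambda\otimes\mu)\oplus\lambda^\perp$. Its total class is $(1+a+\tau)/(1+a)=1+\tau(1+a+\dots+a^{n-1})$.
\end{proof}

Suppose that $A$ ranges over a continuous family of nonsingular matrices on which $K(A)$ is strongly nonsingular. The outer factors in (\ref{eqfact}) are strongly nonsingular too. Claims (i)--(iii) of Lemma \ref{leclass} therefore give
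\begin{equation}\label{eqomega}
\begin{aligned}
\omega_j(A)&=\omega_j(C(A))&&\text{for }j\ge1,\\
\omega_j(A)&=0&&\text{for }j\ge\max\{1,N-n\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lenull}
For a safe scheme and $n\ge2$, the nullity of $C(0)$ is at least $n$.
\end{lemma}

\begin{proof}
Let $\nu$ be this nullity. Multiplication by constant nonsingular matrices does not change the classes $\omega_j$ for $j\ge1$, and so we may assume that $C(0)=\diag(I,O_{\nu,\nu})$. Fix $t\in(0,1]$ so small that, for all unit ${\bf v}$, the leading block $C_1$ of order $N-n-\nu$ of $C(tR({\bf v}))$ satisfies $\|C_1-I\|<1$. Then $C_1$ is strongly nonsingular, and its Schur complement $C_2$ is a continuous family of nonsingular $\nu\times\nu$ matrices on $\mathbb{RP}^{n-1}$. Block triangular factorization, Lemma \ref{leclass}, and (\ref{eqomega}) give
$$\omega_{n-1}(C_2)=\omega_{n-1}(C(tR))=\omega_{n-1}(tR)=a^{n-1}\neq0.$$
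By claim (i) of Lemma \ref{leclass}, which also covers the empty case $\nu=0$, we obtain $\nu\ge n$.
\end{proof}

\subsection{Proof of Theorem \ref{thlow}}

Claim (iii) was proved in Lemma \ref{lerank}. The block $C(0)$ has order $N-n$ and nullity at least $n$. This proves claim (i) and shows that
$$\rank C(0)\le N-2n.$$

Now let $N<3n$ and substitute $A=tB$ into (\ref{eqfact}). The entries of $X$ and $Y$ become rational functions of $t$. If none of them had a pole at $t=0$, we could pass to the limit and obtain
$$\rank K(0)=\rank C(0)\le N-2n<n,$$
contrary to Lemma \ref{lerank}.

Hence one of the two matrices in (\ref{eqXY}) has norm at least $c/t$ for small $t$. The norm of the other is bounded from below because of its identity block. Thus $\alpha(tB)\ge c/t$, after a change of $c$. Both matrices have norm $O(t\|K(tB)^{-1}\|)$, and so $\|K(tB)^{-1}\|\ge c/t^2$. Since $K(0)\neq O$, claim (ii) follows. \qed

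\begin{remark}
In \cite[Section 4.1]{PZ17}, numerical safety is measured by the condition numbers of the leading blocks. By Corollary \ref{conorm}, for $n\ge3$ no safe fixed scheme of any order improves on $\kappa(A)^2$ in this measure, and Theorem \ref{thexact} attains that order of magnitude. Yet the backward error in Corollary \ref{cofl} contains no factor of $\kappa(A)$. Bounded Schur complements can thus certify more accuracy than the leading blocks suggest.
\end{remark}

\section{Lists, Randomized Schemes, and Other Fields}\label{smore}

\subsection{Short lists of small schemes have a common bad input}

When GENP fails, one can try another pre-processor, as in \cite[Section 4.4]{PZ17}. No short list fixed in advance is universal.

\begin{theorem}
Let $1\le h<n$. For any $n-h$ schemes of order at most $n+h$, there is an orthogonal matrix $A$ for which none of the matrices $K(A)$ is strongly nonsingular.
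\end{theorem}

\begin{proof}
On $\mathcal X=\mathbb{RP}^h\times\dots\times\mathbb{RP}^{n-1}$ consider $A=R({\bf v}_h)\cdots R({\bf v}_{n-1})$, where ${\bf v}_i$ is a unit vector in $\mathbb R^{i+1}\subseteq\mathbb R^n$. Let $a_i$ be the generator coming from $\mathbb{RP}^i$. By Lemma \ref{leclass}, $\omega_j(A)=\sum_ia_i^j$.

Expand the product $\omega_h(A)\cdots\omega_{n-1}(A)$. Its degree is $\dim\mathcal X$, and so a nonzero term must contain each $a_i$ to the power exactly $i\ge1$. There are as many factors as generators, and hence $a_i$ must come from the factor $\omega_i(A)$ alone. The product therefore equals $\prod_ia_i^i\ne0$.

Number the schemes by $j=h,\dots,n-1$. Let $\mathcal X_j$ be the open subset of $\mathcal X$ on which the $j$th scheme gives a strongly nonsingular matrix. By (\ref{eqomega}), $\omega_j(A)$ vanishes on $\mathcal X_j$, and so it comes from $H^j(\mathcal X,\mathcal X_j)$. If these sets covered $\mathcal X$, the product would come from $H^*(\mathcal X,\mathcal X)=0$.
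\end{proof}

\subsection{Dimension-free conditioning needs $\Omega(n)$ extra rows even with randomization}

Call a scheme {\em normalized} if $\|K(A)\|\le1$ whenever $\|A\|\le1$, and write $\phi(A)=\min_k\sigma_{\min}(K(A)_{k,k})$. By Theorem \ref{thexact}, scheme (\ref{eqK}) divided by 3 is normalized and has $\phi(A)\ge1/96$ for every orthogonal $A$.

\begin{theorem}
Let $n\ge3$, $1\le h<n$, and $\epsilon=\sqrt{h/n}$. For every probability distribution on normalized schemes of order at most $n+h$, there is an orthogonal matrix $A$ such that
$$\mathbb E\,\phi(A)\le c_1\epsilon\sqrt{\ln(3/\epsilon)},$$
where $c_1$ is an absolute constant.
\end{theorem}

\begin{proof}
By Fubini's theorem it is enough to prove the bound for a fixed scheme and for $A$ Haar distributed on $SO(n)$. The linear part of $K$ is $(K(A)-K(-A))/2$. Hence $\phi$ is 1-Lipschitz in the spectral norm, and so also in the Frobenius norm.

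Fix a unit vector ${\bf v}_0$ and write $A_{\bf v}=AR({\bf v}_0)R({\bf v})$ for unit ${\bf v}\in\mathbb R^{h+1}\subseteq\mathbb R^n$. For every $A$, this family on $\mathbb{RP}^h$ has $\omega_h=a^h\ne0$. By (\ref{eqomega}), $\phi(A_{\bf v})=0$ for some ${\bf v}$.

Fix an $\epsilon$-net of the unit sphere of $\mathbb R^{h+1}$ with at most $(3/\epsilon)^{h+1}$ points. Since $\|R({\bf v})-R({\bf v}')\|\le2\|{\bf v}-{\bf v}'\|$, we always have $\phi(A_{\bf v})\le2\epsilon$ at some point of the net. For each fixed ${\bf v}$, the matrix $A_{\bf v}$ is Haar distributed on $SO(n)$. If $t=\mathbb E\phi(A)-2\epsilon$ is positive, then Theorem \ref{thconc} gives
$$1\le(3/\epsilon)^{h+1}\exp(-c_0nt^2).$$
Thus $t^2\le2\epsilon^2\ln(3/\epsilon)/c_0$.
\end{proof}

In view of (\ref{eqlead}), for $h=o(n)$ no such randomized scheme can keep both $\|K(A)^{-1}\|$ and the norms of all Schur complements bounded, with a fixed positive probability, on every orthogonal input.

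\subsection{Safe schemes over algebraically closed fields have at least quadratic order}\label{sfield}

Over a field $\mathbb F$, define schemes by $\mathbb F$-affine maps. In particular, complex conjugation is not allowed for $\mathbb F=\mathbb C$. Call a scheme safe if $K(A)$ is strongly nonsingular for every nonsingular $A\in\mathbb F^{n\times n}$.

\begin{theorem}
A safe scheme over an algebraically closed field has order at least $n(n+1)/2$. The same holds for a scheme over a finite field that remains safe over all its finite extensions.
\end{theorem}

\begin{proof}
The second claim follows from the first by passing to the algebraic closure.

The polynomial $\det K(A)_{k,k}$ vanishes only where the irreducible polynomial $\det A$ does. By the Nullstellensatz it equals $c_k(\det A)^{m_k}$ with $c_k\ne0$. We have $m_N>0$, since otherwise $A^{-1}=PK(A)^{-1}Q$ would be a polynomial in the entries of $A$. Let $k$ be the least integer with $m_k>0$. Then $K(A)_{k-1,k-1}$ is nonsingular for all $A$, including the singular ones, and the $k$th pivot is $p(A)=c(\det A)^{m_k}$ with $c\neq0$.

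Let ${\bf v}\in\mathbb F^k$ have last coordinate 1 and satisfy $K(I)_{k,k}{\bf v}=(0,\dots,0,c)^T$. The matrices $A$ such that $K(A)_{k,k}{\bf v}=(0,\dots,0,c)^T$ form an affine space $I+\mathcal N$ of codimension at most $k$. On this space $p(A)=c$ by (\ref{eqext}), and so all its members are nonsingular. Thus $\det(I+tB)\ne0$ for all $B\in\mathcal N$ and $t\in\mathbb F$, that is, every $B\in\mathcal N$ is nilpotent. Theorem \ref{thger} gives $n^2-k\le n(n-1)/2$, and $N\ge k$.
\end{proof}

\section{Conclusions}\label{sconc}

For real inputs of norm at most 1 and $n\ge2$, a fixed affine augmentation can replace both pivoting and randomization. It takes exactly $n$ extra rows and columns to exclude zero pivots, and exactly $n$ more to keep normwise backward errors from being amplified without bound. At the latter order the growth factor is 1, and the elimination order can be chosen from the nonzero pattern alone.

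Several questions remain open. Our bound $3n$ concerns normwise perturbations of $K(A)$, and we have not proved it for the componentwise perturbations bounded by $u|L|\,|U|$. For inputs of norm exactly 1 and $n\ge3$, the threshold lies between $3n-3$ and $3n$. We do not know the least order of a safe scheme over a single finite field, nor the least number of flops among schemes with bounded growth and amplification. Finally, we have performed no numerical tests. The shift in Theorem \ref{thfl} comes from worst-case rounding bounds, and tests are needed to find how small it can be in practice.

\end{document}
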